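# Fast Matrix Completion with a Dimension-Free Price for Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardt and Wootters showed how to compute a nearly optimal rank-$k$ approximation, in spectral norm, of an incoherent $n\times n$ matrix from a random sample of its entries. To come within a factor $1+\eta$ of the optimum, their bound and all later bounds we know of use at least $n/\eta^2$ entries. We replace this product by a sum. If $\mu$ is the coherence and $s$ is the stable rank of the noise, then $\tilde O(\mu n(k+s)+\mu^2s(k+s)/\eta^2)$ entries suffice. The bound involves neither the condition number nor a spectral gap, and the algorithm spends $\tilde O(k+s)$ time per entry. A lower bound shows that both terms are optimal up to logarithmic factors.

## 1 Introduction

In Matrix Completion we see a random subset of the entries of a matrix $A$ and want a low-rank approximation of the whole matrix. When $A$ has rank exactly $k$ and coherence $\mu$, the problem is now well understood. Convex programming recovers $A$ from nearly the minimum number of entries [CR09, CT10], and recent work attains the optimal $O(\mu nk\log n)$ entries with a fast algorithm [Har26b].

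Less is known when $A$ is only approximately of low rank. Write $A=M+N$, where $M$ is a best rank-$k$ approximation. No rank-$k$ matrix has spectral error below $\|N\|$. Hardt and Wootters [HW14] gave a fast algorithm that approaches this error and depends only logarithmically on the condition number. Approaching it is expensive, however. For error $(1+\eta)\|N\|$ their bound asks for at least $1/\eta^2$ entries *in every row*. At $\eta=n^{-1/2}$ this is the whole matrix.

> **Main Problem:** Must the cost of accuracy in noisy Matrix Completion be multiplied by the dimension?

We show that the answer is no. Once the sample is large enough to approximate $A$ to within a constant multiple of $\|N\|$, further accuracy costs a number of entries that depends on $n$ only through a logarithm.

### 1.1 Our Results

Let $A\in\mathbb R^{n\times n}$, not necessarily symmetric, have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $M$ consist of the first $k$ terms of a singular value decomposition (SVD) of $A$, and let $N=A-M$. Let $U,V$ be orthonormal bases of the column and row spaces of $M$. We write $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row and $\|\cdot\|_\infty$ for the largest absolute entry. For parameters $\mu\ge1$ and $\Delta\ge0$ we assume

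$$\|U\|_{2,\infty}^2,\ \|V\|_{2,\infty}^2\le \frac{\mu k}{n},\tag{1}$$

$$\|N\|_F\le\Delta,\qquad \|N\|_{2,\infty}^2,\ \|N^T\|_{2,\infty}^2\le\frac{\mu\Delta^2}{n},\qquad \|N\|_\infty\le\frac{\mu\Delta}{n}.\tag{2}$$

The hypotheses of [HW14] imply these conditions. Each entry is revealed independently with probability $p$.

Suppose that $\Delta^2\le s\|N\|^2$. For $\Delta=\|N\|_F$, this says that $N$ has stable rank at most $s$. Our algorithm returns a rank-$k$ factorization satisfying

$$\|A-XY^T\|\le(1+\eta)\|N\|+\varepsilon\|M\|$$

with high probability, from an expected number of entries

$$pn^2=O\!\left(\mu n(k+s)\log^2n+\frac{\mu^2s(k+s)\log n}{\eta^2}\right).\tag{3}$$

Here $\varepsilon\ge2^{-n}$ is a numerical tolerance. It affects only the running time, which is $O(pn^2(k+s)\log(n/\varepsilon))$. For example, when $\mu,k,s$ are bounded, $O(n\log^2n)$ entries and nearly linear time give $\eta=n^{-1/2}$. The formal statement is Theorem 1. Theorem 2 shows that (3) is optimal in $n,k,s,\mu$ and $\eta$ simultaneously, up to powers of $\log n$.

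**Comparison with Hardt and Wootters.** Theorem 1 of [HW14] gives error $(1+o(1))\|N\|+\delta\|M\|$. With $x=\Delta/(\delta\|M\|)$, its sample size contains the factor $\mu nk^{10}(1+x^2)\log^2n$. It also contains a logarithm of the condition number and a power of the inverse gap $(1-\sigma_{k+1}/\sigma_k)^{-1}$.

Our theorem gives error $\|N\|+(\delta+\varepsilon)\|M\|$ from $O(\mu n(k+x^2)\log^2n)$ entries. The main improvement comes when $\delta\|M\|$ falls below $\|N\|$: by (3), the coefficient of $n$ then stops growing.

## 2 Preliminaries

We first explain the argument informally, then discuss its sources and fix notation.

### 2.1 Technical Overview

**Why estimating $M$ is not enough.** The usual route is to find $\hat M$ close to $M$ and use $\|A-\hat M\|\le\|N\|+\|M-\hat M\|$. But $M$ has at least $n$ free parameters, and sampling the noise perturbs every one of them. One therefore expects $\|M-\hat M\|$ to be at least $\|N\|_F/\sqrt{pn}$, which leads to $ns/\eta^2$ samples.

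**Crude subspaces contain an optimal solution.** Best approximations in spectral norm are far from unique. Suppose $\hat U,\hat V$ span subspaces of dimension $O(k+s)$ that capture $A$ up to error $c\|N\|$, for a small *constant* $c$. Then some rank-$k$ matrix of the form $\hat UW\hat V^T$ has error *exactly* $\|N\|$.

In general $W$ is not the truncated SVD of $\hat U^TA\hat V$. It is obtained from a Schur complement, which accounts for the part of $A$ that the subspaces miss. This Schur complement has only $O((k+s)^2)$ entries, and it is the only object we need to know accurately.

**Estimating the Schur complement.** The Schur complement involves the inverse of a large matrix that we cannot learn. We expand the inverse in a geometric series and replace each factor of each term by an independent unbiased sample. Each sampled factor is a poor approximation. However, the product is unbiased and is compressed on both sides by incoherent matrices. The compression shrinks its fluctuations by a factor of about $\sqrt{\mu(k+s)/n}$, and this removes the dimension from the second term of (3).

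**Finding the subspaces.** We repeatedly sample the residual and threshold singular values, halving the error each time. Fresh samples in every round would cost a logarithm of the condition number. To avoid this, we randomly round the iterate after every $O(\log n)$ rounds. With high probability the result equals the rounding of $A$ itself. That matrix is independent of the samples, so they can be used again.

### 2.2 Further Discussion of Related Work

For matrices of exact low rank, the bounds of [HW14] were improved in [JN15, CGJ17, KLLST23, CLY26]. The optimal $O(\mu nk\log n)$ entries suffice for nuclear norm minimization [Har26a, YCT+26] and for a fast nonconvex method [Har26b]. When $N=0$ our bound is one logarithm larger than these, and our contribution concerns $N\ne0$.

For deterministic noise, Kelner et al. [KLLST23] need only a bound on $\|N\|_F$, but their Frobenius error is about $k^{1.5}\|N\|_F$. Spectral guarantees with leading term $\|N\|$ appear in [AM07, HW14], and in [BJS15] for a sampling distribution that depends on $A$. All of these pay at least $n/\eta^2$.

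Several ingredients of our proof have earlier sources.

- Spectral approximation within prescribed subspaces is studied in [Par78, DKW82]. The rank-constrained problem was solved by Sou and Rantzer [SR12], and their solution was used algorithmically in [KW21]. Lemma 6 is a version of this linear algebra that tolerates errors.
- Unbiased products are used to estimate spectra in [KV17, KO19]. That eigenvalues can be estimated much more accurately than the norm of the noise suggests is shown in [CCF21, BCN23].
- Our thresholding iteration, and the norm we track, are essentially the multiscale initialization of Cai, Lu and You [CLY26]. We give a proof that allows noise, using an eigenvector expansion as in [JN15] and a leave-one-out argument as in [AFWZ20].
- Random shifting and rounding in order to reuse randomness is due to Saks and Zhou [SZ99].

To our knowledge, the additive bound (3), its derivation from a sampled Schur complement, and the matching lower bound are new.

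### 2.3 Notation

We write $\|\cdot\|$ for the spectral norm and $[X]_k$ for a rank-$k$ truncated SVD of $X$. The symbols $C,c,C_0,C_1,\dots$ and the constants hidden in $O(\cdot)$ and $\lesssim$ are absolute. We assume $n\ge2$.

We write $\Omega\sim\mathcal D(q)$ if each pair in $[n]\times[n]$ lies in $\Omega$ independently with probability $q$. Then $P_\Omega(X)$ has entries $X_{ij}/q$ on $\Omega$ and zero elsewhere, so $\mathbb E P_\Omega(X)=X$.

The *dilation* of a square matrix $X$ is
$$\overline X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.$$
Its eigenvalues are $\pm\sigma_i(X)$. In particular, $\|X\|\le t$ if and only if $\overline X\preceq tI$.

The algorithm has a working rank $r\ge k$, and we set $\beta=2\mu r/n$. We use the norms
$$[F]=\max\{\|F\|,\ \beta^{-1/2}\|F\|_{2,\infty}\},\qquad \|X\|_\beta=\max\{[X],\ [X^T],\ \beta^{-1}\|X\|_\infty\}.$$
We will always have $1/n\le\beta\le1$, and hence $\|X\|_\beta\le n\|X\|$.

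## 3 Algorithms and Results

Set $\ell=\lceil60\log_2n\rceil$ and $q=C_2\beta\log n$. The constants $C_1,C_2,C_3$ are fixed in the proofs. Low-rank matrices are stored in factored form.

**Algorithm 1: SchurFit.** *Input:* $k,r,\mu,\Delta,\varepsilon,p$, and the entries of $A$ on $\Omega\sim\mathcal D(p)$.

1. Divide $\Omega$ into independent sets $\Omega_j\sim\mathcal D(q)$ and $\Omega'_j\sim\mathcal D(q+2^{-j}p/4)$, for $0\le j\le\ell$ (Appendix A).
2. Set $f=\|P_{\Omega_0}(A)\|_F$ and
$$\lambda=\frac{\Delta}{\sqrt r}+\frac{\varepsilon f}{n^2},\qquad\theta_{\max}=2(f+\lambda),\qquad\theta_*=C_1\lambda,\qquad\zeta=C_3\theta_*\beta\sqrt{\frac{\log n}{p}}.$$
If $\lambda=0$, return zero.
3. Let $(Z,\hat U,\hat V)$ be the output of Coarse, and let $Q=\operatorname{diag}(\hat U,\hat V)$. If $Q$ has no columns, return zero.
4. Set $F_0=Q$. For $j=0,\dots,\ell$, let $E_j=P_{\Omega'_j}(A-Z)$ and compute
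$$\hat K_j=Q^T\overline{E_j}F_j,\qquad F_{j+1}=(I-QQ^T)\overline{E_j}F_j.$$
Define
$$\hat S(t)=tI-Q^T\overline ZQ-\sum_{j=0}^{\ell}t^{-j}\,\frac{\hat K_j+\hat K_j^T}{2}.$$
5. Say that $t$ *passes* if $\hat S(t)+\zeta I$ has at most $k$ negative eigenvalues. Let $t_0=200\theta_*$. If $t_0$ passes, take $t=t_0$. Otherwise bisect on the grid $t_0+\zeta\mathbb N$, between $t_0$ and the first grid point above $\theta_{\max}$, to find a passing $t$ for which $t-\zeta$ does not pass.
6. Write
$$\hat S(t)+\zeta I=\begin{pmatrix}D_1&-H\\-H^T&D_2\end{pmatrix},\qquad W=D_1^{1/2}\big[D_1^{-1/2}HD_2^{-1/2}\big]_kD_2^{1/2}.$$
Return $\hat UW\hat V^T$, factored as $XY^T$ with $X,Y\in\mathbb R^{n\times k}$.

### 3.1 Overview of Subroutines

Coarse finds the crude subspaces. It calls Threshold, which approximately discards small singular values, and Round, which removes the dependence of the iterate on the samples.

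**Algorithm 2: Coarse.** Start with $Z=0$ and $\theta=\theta_{\max}$, and repeat the following *epoch*.

1. Set $\theta\leftarrow\max\{\theta,2^\ell\theta_*\}$.
2. For $j=1,\dots,\ell$, set $(Z,\hat U,\hat V)\leftarrow\text{Threshold}\big(Z+P_{\Omega_j}(A-Z),\ 2^{-j}\theta/C_1\big)$.
3. If $\theta=2^\ell\theta_*$, return $(Z,\hat U,\hat V)$.
4. Set $Z\leftarrow\text{Round}(Z,n^{-30}\theta)$, and then $\theta\leftarrow\theta/n$.

Each call of the next two routines draws a fresh $n\times2r$ standard Gaussian matrix $\Gamma$.

**Algorithm 3: Threshold$(B,t)$.**

1. Let $O$ be an orthonormal basis of the range of $(BB^T)^\ell B\Gamma$.
2. Let $V_0$ consist of the right singular vectors of $O^TB$ with singular value at least $4t$.
3. For $j=1,\dots,\ell+1$, compute thin QR factorizations $BV_{j-1}=U_jS_j$ and $B^TU_j=V_jT_j$.
4. Return $(BV_\ell V_\ell^T,\ U_{\ell+1},\ V_\ell)$. If $V_0$ is empty, this is the zero matrix with empty bases.

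**Algorithm 4: Round$(X,h)$.** Draw $u_1,u_2$ independently and uniformly from $[0,h)$. Let $\mathrm{rd}_u$ round each entry down to the grid $u+h\mathbb Z$.

1. Let $O$ be the Gram–Schmidt basis of the range of $\mathrm{rd}_{u_1}(X\Gamma)$.
2. Return $O\cdot\mathrm{rd}_{u_2}(O^TX)$.

### 3.2 Statement of the main theorem

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $A=M+N$ satisfy (1) and (2), let $r\ge k$ be an integer, and let $2^{-n}\le\varepsilon\le1$. If*
$$p\ge\frac{C\mu r\log^2n}{n},$$
*then with probability at least $1-n^{-10}$, SchurFit returns $X,Y\in\mathbb R^{n\times k}$ with*
$$\|A-XY^T\|\le\max\Big\{\|N\|,\ \frac{C\Delta}{\sqrt r}\Big\}+C\mu\Delta\sqrt{\frac{r\log n}{pn^2}}+\varepsilon\|M\|\tag{4}$$
*in time $O(pn^2r\log(n/\varepsilon))$.*

**Remark 1 (Choosing $r$).** If $\Delta^2\le s\|N\|^2$, take $r=\max\{k,\lceil C^2s\rceil\}$. The maximum in (4) is then $\|N\|$, and the second term is at most $\eta\|N\|$ at the sample size (3).

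For the comparison with [HW14], note that the second term is always at most $C\Delta/\sqrt r$, since $\mu r\le n$ and $\mu r\log n\le pn$. Thus $r=\max\{k,\lceil4C^2x^2\rceil\}$ gives error $\|N\|+(\delta+\varepsilon)\|M\|$.

**Remark 2 (Error guarantee).** The theorem concerns the spectral error of approximating $A$. We do not claim that $XY^T$ is within $\eta\|N\|$ of $M$, or that (3) suffices in the Frobenius norm.

The next theorem applies to every estimator, regardless of running time.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $s\ge200$, $\mu\ge C\log n$, $\mu(k+s)\le n$ and $0<\eta\le c$. Consider the matrices that satisfy (1) and (2) with $\Delta=\sqrt s$, and have $1\le\|N\|\le\|A\|\le200$. Suppose that for each of them an estimator, given the entries on $\Omega\sim\mathcal D(p)$, returns with probability at least $2/3$ a matrix of rank at most $k$ with spectral error at most $(1+\eta)\|N\|$. Then*
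$$pn^2\ge\frac{c}{\log^2n}\min\Big\{n^2,\ \mu n(k+s)+\frac{\mu^2s(k+s)}{\eta^2}\Big\}.$$

### 3.3 Running Time

We count exact real operations, including floors and random draws, and charge $O(r^3)$ for the SVD or eigendecomposition of an $O(r)\times O(r)$ matrix. By the Chernoff bound, all sample sets have at most twice their expected size, except with probability $n^{-20}$.

Threshold is applied to the sum of a matrix of rank at most $2r$ and a matrix with $O(qn^2)$ nonzero entries. One call therefore costs $O((qn^2r+nr^2)\ell)=O(pn^2r)$. Since $\theta_{\max}/\theta_*=O(n^2/\varepsilon)$, there are $O(1+\log(1/\varepsilon)/\log n)$ epochs and $O(\log(n/\varepsilon))$ calls. Each call of Round costs $O(nr^2)$.

In SchurFit, Step 1 costs $O(pn^2\ell)$ and Step 4 costs $O(pn^2r+nr^2\ell)$. Steps 5 and 6 use $O(\log(n/\varepsilon))$ evaluations of $\hat S$ and small decompositions, each costing $O(r^2\ell+r^3)$. The total is $O(pn^2r\log(n/\varepsilon))$.

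## 4 Proof of Main Theorem

Since $p\le1$, a large enough $C$ ensures that $n$ exceeds any fixed constant, that $\beta\le1$, that $\zeta\le\theta_*$, and that the rates in Step 1 sum to at most $p$.

We use (1) and (2) only through the following decomposition, which moves the large singular values of the noise into the low-rank part.

**Lemma 3.** *We can write $A=L+R$, where $\operatorname{rank}L\le2r$, the projections onto the column and row spaces of $L$ have rows of norm at most $\sqrt\beta$, and*
$$\|L\|_\beta\le\|A\|,\qquad\|R\|_\beta\le\Delta/\sqrt r.$$

*Proof.* If $\Delta=0$, take $L=M$. Otherwise put $\lambda_0=\Delta/\sqrt r$. Let $N'=\sum_j\sigma_ju_jv_j^T$ collect the terms of the SVD of $N$ with $\sigma_j>\lambda_0$. There are at most $r$ of them. Set $L=M+N'$ and $R=N-N'$.

For every $a$ we have $\sum_ju_j(a)^2\le\|e_a^TN\|^2/\lambda_0^2\le\beta/2$, and likewise for the $v_j$. Together with (1), this bounds the rows of the two projections. It follows that $\|L\|_\beta=\|L\|\le\|A\|$.

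Next, $\|R\|\le\lambda_0$. The rows and columns of $R$ are orthogonal projections of those of $N$, so their norms are at most $\lambda_0\sqrt\beta$. Finally, $\|N\|_\infty\le\lambda_0\beta/2$, and by Cauchy–Schwarz
$$|N'_{ab}|\le\lambda_0^{-1}\sum_j\sigma_j^2|u_j(a)v_j(b)|\le\lambda_0^{-1}\|e_a^TN\|\,\|Ne_b\|\le\lambda_0\beta/2.\qquad\square$$

Apply Lemma 10(a) from the appendix to $A$ and $\Omega_0$. With probability $1-n^{-20}$ it gives $\|A\|\le f+\frac12(\|A\|+\Delta/\sqrt r)$, and hence
$$\|A\|_\beta\le\|A\|+\Delta/\sqrt r\le\theta_{\max}.\tag{5}$$
From now on we fix an $\Omega_0$ for which (5) holds. If $\lambda=0$, then $A=0$ and the output is correct. So assume $\lambda>0$.

Three lemmas describe the rest of the algorithm. The first is proved in Section 5.

**Lemma 4.** *With probability at least $1-n^{-12}$, Coarse returns a matrix $Z$ and orthonormal bases $\hat U,\hat V$, with at most $2r$ columns each, such that*
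$$Z=\hat U\hat U^TZ\hat V\hat V^T,\qquad\|A-Z\|_\beta\le\theta_*,\qquad[\hat U],[\hat V]\le21.\tag{6}$$

Assume (6). If the bases are empty, then $\|A\|\le\theta_*$ and the zero output satisfies (8) below. Otherwise, let $E=A-Z$, let $Q_\perp$ complete $Q$ to an orthogonal matrix, and let $\Pi=I-QQ^T$.

Since $\overline ZQ_\perp=0$, the block $Q_\perp^T(tI-\overline A)Q_\perp=tI-Q_\perp^T\overline EQ_\perp$ is positive definite for $t\ge t_0$. Its Schur complement in $tI-\overline A$ is
$$\begin{aligned}S(t)&=tI-Q^T\overline AQ-Q^T\overline EQ_\perp\big(tI-Q_\perp^T\overline EQ_\perp\big)^{-1}Q_\perp^T\overline EQ\\&=tI-Q^T\overline ZQ-\sum_{m\ge0}t^{-m}K_m,\qquad\text{where }K_m=Q^T\overline E(\Pi\overline E)^mQ.\end{aligned}\tag{7}$$
Each $K_m$ is symmetric and has norm at most $\theta_*^{m+1}$. The next two lemmas are proved in Section 6.

**Lemma 5.** *Assume (6). With probability at least $1-n^{-12}$ over the sets $\Omega'_j$, we have $\|\hat S(t)-S(t)\|\le\zeta$ for all $t\ge t_0$.*

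**Lemma 6.** *Assume (5), (6) and the conclusion of Lemma 5. Then Steps 5 and 6 of SchurFit are well defined, and*
$$\|A-XY^T\|\le\max\{\sigma_{k+1},200\theta_*\}+3\zeta.\tag{8}$$

### 4.1 Putting it together

By a union bound, (8) and the running time bound hold with probability at least $1-n^{-10}$. Since $q\ge1/n$, we have $f\le\|A\|_F/q\le n^{3/2}\|M\|$. Therefore
$$\lambda\le\frac{\Delta}{\sqrt r}+\frac{\varepsilon\|M\|}{\sqrt n}.$$

Substitute this into (8), recalling that $\sigma_{k+1}=\|N\|$. The first summand produces the first two terms of (4), because
$$\frac{\Delta}{\sqrt r}\,\beta\sqrt{\frac{\log n}{p}}=2\mu\Delta\sqrt{\frac{r\log n}{pn^2}}.$$
Since $\zeta\le\theta_*$, the second summand contributes at most $203C_1\varepsilon\|M\|/\sqrt n\le\varepsilon\|M\|$. This proves Theorem 1. $\square$

## 5 Proof of Lemma 4

We begin with a single round.

**Lemma 7.** *The constants $C_1\ge1$ and $C_2$ can be chosen so that the following is true. Let $t\ge\lambda$, let $Z$ be fixed with $\|A-Z\|_\beta\le2C_1t$, and let $B=Z+P_{\Omega_j}(A-Z)$ with $\Omega_j\sim\mathcal D(q)$. With probability at least $1-n^{-16}$, the output $(Z',\hat U,\hat V)$ of Threshold$(B,t)$ satisfies*
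$$\|A-Z'\|_\beta\le C_1t,\qquad[\hat U],[\hat V]\le21.$$

*Proof.* Take $C_2=(20C_0C_1)^2$, where $C_0\ge1$ is the constant of Lemma 10. That lemma then applies to $G=\overline{B-A}$ with $g\le t/10$. None of the constants below depends on $C_1$, so we may choose $C_1$ at the end.

We work on the event $\|G\|\le t/10$. By Lemma 3,
$$\overline B=\overline L+\overline R+G,\qquad\|\overline R+G\|\le1.1t.$$
Let $J$ be the projection onto the range of $\overline L$. The fixed $2n\times4n$ matrix $F=(J\mid\overline R/t)$ has $\varphi:=\|F\|_{2,\infty}\le\sqrt{2\beta}$.

*Step 1: powers of $G$.* We claim that with probability at least $1-n^{-17}$,
$$\|G^mF\|_{2,\infty}\le5\sqrt\beta\,t^m\qquad\text{for all }m\ge0.\tag{9}$$

In this step we divide $G$ by $t$, so that $\|G\|\le1/10$. Fix a complex $n$-th root of unity $z$. Put $Y=(I-zG)^{-1}F$ and $y=\|Y\|_{2,\infty}$.

For an index $i$, let $\gamma=Ge_i$, and obtain $G^{(i)}$ from $G$ by zeroing row and column $i$. Since $\gamma_i=0$, we have $G=G^{(i)}+e_i\gamma^T+\gamma e_i^T$. Let $\Psi=(I-zG^{(i)})^{-1}$ and $Y^{(i)}=\Psi F$, with the convention $Y^{(i)}=0$ if $\|G^{(i)}\|>1/10$.

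The matrix $Y^{(i)}$ is independent of $\gamma$. By Lemma 10(b) and a union bound over the $2n^2$ pairs $(i,z)$, we may assume
$$\|\gamma^TY^{(i)}\|\le\tfrac1{10}\|Y^{(i)}\|_{2,\infty}.$$

From $(I-zG)Y=F$ and $\Psi e_i=e_i$ we get
$$Y=Y^{(i)}+ze_i\gamma^TY+z\Psi\gamma\,e_i^TY.\tag{10}$$
Here $\|\Psi\gamma\|\le1/9$. So the rows of $Y^{(i)}$ other than row $i$ have norm at most $10y/9$. Row $i$ of $Y^{(i)}$ equals $e_i^TF$. Multiplying (10) by $\gamma^T$ now gives
$$\|\gamma^TY\|\le\tfrac1{10}\big(\varphi+\tfrac{10}9y\big)+\tfrac1{90}y.$$
Since $e_i^TY=e_i^TF+z\gamma^TY$ for every $i$, we conclude that $y\le1.1\varphi+\frac{11}{90}y$. Thus $y\le2\varphi$.

For $0\le m<n$, the average of $z^{-m}Y$ over all $z$ equals $\sum_{a\ge0}G^{m+an}F$. The high powers are negligible:
$$\sum_{m\ge n}\|G^mF\|\le2\cdot10^{-n}\sqrt{2n}\,\varphi\le\varphi.$$
Hence $\|G^mF\|_{2,\infty}\le3\varphi$ for every $m$. Restoring the scale gives (9).

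*Step 2: the top eigenspace is incoherent.* Let $\Lambda$ be the diagonal matrix of eigenvalues of $\overline B$ exceeding $2t$ in absolute value, and let $\Phi$ hold the corresponding orthonormal eigenvectors. Then $P=\Phi\Phi^T=\operatorname{diag}(P_1,P_2)$, where $P_1,P_2$ project onto the left and right singular vectors of $B$ with singular value above $2t$.

The equation $\overline B\Phi=\Phi\Lambda$ can be written as
$$\Phi=F\Xi+G\Phi\Lambda^{-1},\qquad\Xi=\begin{pmatrix}\overline L\Phi\Lambda^{-1}\\t\Phi\Lambda^{-1}\end{pmatrix}.$$
Because $\overline L\Phi\Lambda^{-1}=\Phi-(\overline R+G)\Phi\Lambda^{-1}$, we have $\|\Xi\|\le2$. Iterating gives $\Phi=\sum_{m\ge0}G^mF\Xi\Lambda^{-m}$. By (9),
$$\|P\|_{2,\infty}\le20\sqrt\beta,\qquad\|GP\|_{2,\infty}\le20t\sqrt\beta.\tag{11}$$

*Step 3: the output nearly lies in this space.* We have $\sigma_{2r+1}(B)\le1.1t$. So Lemma 11 gives $\|(I-OO^T)B\|\le3t$, except with probability $n^{-19}$. Consequently
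$$\|B(I-V_0V_0^T)\|\le7t,\qquad\sigma_{\min}(BV_0)\ge4t.$$
(If $V_0$ is empty, then $\|B\|\le7t$ and $Z'=0$, and the conclusions of this step are immediate.)

Both bounds survive each multiplication. Indeed, if they hold for $V_{j-1}$, then
$$\|(I-U_jU_j^T)B\|=\|(I-U_jU_j^T)B(I-V_{j-1}V_{j-1}^T)\|\le7t,$$
$$\sigma_{\min}(B^TU_j)\ge\sigma_{\min}(V_{j-1}^TB^TU_j)=\sigma_{\min}(S_j)\ge4t.$$
The passage from $U_j$ to $V_j$ is the same with $B^T$ in place of $B$. In particular $\|B-Z'\|\le7t$.

Next, $(I-P_1)U_j=B(I-P_2)V_{j-1}S_j^{-1}$ and $\|B(I-P_2)\|\le2t$. So each multiplication at least halves the component outside the top singular space. Thus $(I-P_1)U_\ell$, $(I-P_2)V_\ell$ and $(I-P_1)U_{\ell+1}$ all have norm at most $n^{-3}$. With (11), this proves $[\hat U],[\hat V]\le21$.

It also gives $\|(I-P_1)Z'\|=\|B(I-P_2)V_\ell\|\le2tn^{-3}$. On the other side,
$$(I-P_2)Z'^T=B^T(I-P_1)U_\ell\cdot T_\ell^{-1}V_\ell^TB^T.$$
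The first factor has norm at most $2tn^{-3}$. The second equals $U_\ell^T+T_\ell^{-1}V_\ell^TB^T(I-U_\ell U_\ell^T)$, which has norm at most $3$. Therefore $Z''=P_1Z'P_2$ satisfies $\|Z'-Z''\|\le8tn^{-3}$, and
$$\|Z'-Z''\|_\beta\le t,\qquad\|Z''-B\|\le8t.$$

*Step 4: rows and entries of the error.* Let $D=\overline{Z''}-\overline L$, so that $\|D\|\le10t$. Let $T=(I-J)D$. Since $(I-J)\overline L=0$ and $P$ commutes with $\overline B$,
$$T=(I-J)\overline{Z''}=(I-J)\Big((\overline R+G)P+P(\overline{Z''}-\overline B)P\Big).$$
By (11), the matrix in the large parentheses has spectral norm $O(t)$ and rows of norm $O(t\sqrt\beta)$. The same holds for $T$, because $\|J\|_{2,\infty}\le\sqrt\beta$. Hence $D=JD+T$ has rows of norm $O(t\sqrt\beta)$.

Finally, $D$ is symmetric and $T=TP$, so
$$|D_{ab}|\le\|Je_a\|\,\|De_b\|+\|e_a^TT\|\,\|Pe_b\|\lesssim t\beta.$$
Thus $\|Z''-L\|_\beta\lesssim t$. Adding $\|R\|_\beta\le t$ and $\|Z'-Z''\|_\beta\le t$ proves the lemma, with an absolute constant $C_1$. $\square$

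We next show that Round is unlikely to distinguish an accurate iterate from $A$.

**Lemma 8.** *Let $X$ be fixed, with rank at most $2r$ and $\|X-A\|\le n^{-30}h$. Run Round$(X,h)$ and Round$(A,h)$ with the same $\Gamma,u_1,u_2$. With probability at least $1-n^{-18}$, they return the same matrix $Z$, and $\|A-Z\|_\beta\le n^{23}h$.*

*Proof.* Let $V_X$ have $2r$ orthonormal columns whose span contains the row space of $X$. By (14), except with probability $n^{-19}$ we have $\|\Gamma\|\le n$ and $\|(V_X^T\Gamma)^{-1}\|\le n^{20}$.

A uniformly shifted grid separates two numbers $x,x'$ with probability at most $|x-x'|/h$. The entries of $X\Gamma$ and $A\Gamma$ differ by at most $n^{-29}h$. So their roundings agree except with probability $n^{-27}$, and then both runs have the same $O$. The same argument applies to $O^TX$ and $O^TA$.

For the error, note that $X=X\Gamma(V_X^T\Gamma)^{-1}V_X^T$ and $\|(I-OO^T)X\Gamma\|\le nh$. Hence $\|(I-OO^T)X\|\le n^{21}h$. The second rounding adds at most $nh$. It remains to use $\|\cdot\|_\beta\le n\|\cdot\|$. $\square$

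*Proof of Lemma 4.* Since $\Omega_0$ is fixed, so are the number of epochs and the value $\theta_e$ used in Step 2 of epoch $e$. As $\varepsilon\ge2^{-n}$, there are $O(n)$ epochs.

Define ideal starting points by $Z_1^*=0$ and $Z_{e+1}^*=\text{Round}(A,n^{-30}\theta_e)$, using the random choices of Round in epoch $e$. The matrix $Z_e^*$ is independent of $\Omega_1,\dots,\Omega_\ell$ and of the internal randomness of epoch $e$.

Condition on a value of $Z_e^*$ with $\|A-Z_e^*\|_\beta\le\theta_e$, and consider epoch $e$ started from this matrix. Each $\Omega_j$ is used once in this epoch, and every threshold is at least $\lambda$. So Lemma 7 applies $\ell$ times, and the error after Step 2 is at most $2^{-\ell}\theta_e$ in the norm $\|\cdot\|_\beta$.

If this is the last epoch, we obtain (6). Otherwise $2^{-\ell}\theta_e\le n^{-60}\theta_e$, and Lemma 8 shows that the epoch outputs $Z_{e+1}^*$, with
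$$\|A-Z_{e+1}^*\|_\beta\le n^{-7}\theta_e\le\theta_{e+1}.$$

Let $\mathcal F_e$ be the event that $\|A-Z_e^*\|_\beta\le\theta_e$ but these conclusions fail for the epoch started from $Z_e^*$. We have shown that $\Pr[\mathcal F_e]\le\ell n^{-16}+n^{-18}$. So with probability at least $1-n^{-12}$, no $\mathcal F_e$ occurs. In that case, induction from (5) shows that every actual epoch starts at its ideal starting point, and (6) holds at the end. $\square$

## 6 Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Condition on the output of Coarse, which is independent of the sets $\Omega'_j$. Put $G_j=\overline{E_j}-\overline E$ and $F_a^*=(\Pi\overline E)^aQ$. For $m\le\ell$ we have the identity
$$\hat K_m-K_m=\sum_{j=0}^m(F^*_{m-j})^TG_jF_j.\tag{12}$$

To verify it, let $T_j=(F^*_{m-j})^T\overline{E_j}F_j$, so that $T_m=\hat K_m$. The matrix $(F^*_{m-j})^T\overline EF_j$ equals $K_m$ when $j=0$. When $j\ge1$ it equals
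$$(F^*_{m-j})^T\overline E\,\Pi\,\overline{E_{j-1}}F_{j-1}=T_{j-1}.$$
So the sum in (12) telescopes.

The matrices $F_a^*$ are fixed, and $F_j$ depends only on $\Omega'_0,\dots,\Omega'_{j-1}$. We may therefore apply Lemma 10 to $G_j$ conditionally on the earlier sets. The sampling rate of $\Omega'_j$ is at least $q$ and at least $2^{-j}p/4$. So the parameter $g_j$ in that lemma satisfies
$$g_j\le\theta_*,\qquad g_j\le2C_0\,2^{j/2}\,\theta_*\sqrt{\beta\log n/p}.$$
With probability at least $1-n^{-12}$, for all $j,a\le\ell$,
$$[G_jF_j]\le\theta_*[F_j],\qquad\|(F_a^*)^TG_jF_j\|\le g_j\sqrt\beta\,[F_a^*]\,[F_j].$$

For any $F$, (6) gives $[\overline EF]\le\theta_*[F]$ and $[\Pi F]\le22[F]$. By induction, both $[F_j]$ and $[F_j^*]$ are at most $21(44\theta_*)^j$. Substituting into (12), and using $44\sqrt2<63$, we obtain
$$\|\hat K_m-K_m\|\le441(44\theta_*)^m\sqrt\beta\sum_{j\le m}g_j\lesssim(63\theta_*)^m\,\theta_*\beta\sqrt{\log n/p}.$$

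Symmetrizing $\hat K_m$ does not increase this error. For $t\ge200\theta_*$, the errors multiplied by $t^{-m}$ sum to $O(\theta_*\beta\sqrt{\log n/p})$. The terms of (7) with $m>\ell$ contribute at most $\theta_*2^{-\ell}\le\theta_*\beta$. A sufficiently large $C_3$ completes the proof. $\square$

*Proof of Lemma 6.* For every $t\ge t_0$ we have
$$S(t)\preceq\hat S(t)+\zeta I\preceq S(t)+2\zeta I.\tag{13}$$

The matrix $tI-\overline A$ is congruent to the direct sum of $S(t)$ and a positive definite block. So it has the same number of negative eigenvalues as $S(t)$. This number is at most $k$ when $t\ge\sigma_{k+1}$. By (13), every $t\ge\max\{t_0,\sigma_{k+1}\}$ passes. By (5), this includes the upper end of the search. Step 5 therefore finds a passing value
$$t\le\max\{t_0,\sigma_{k+1}\}+\zeta.$$

The diagonal blocks of $Q^T\overline ZQ$ vanish, and the series in (7) has norm at most $2\theta_*$. By (13), $D_1,D_2\succeq(t-2\theta_*)I\succ0$.

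Put $H'=D_1^{-1/2}HD_2^{-1/2}$. Congruence by $\operatorname{diag}(D_1,D_2)^{-1/2}$ takes $\hat S(t)+\zeta I$ to $I-\overline{H'}$. Since $t$ passes, $\sigma_{k+1}(H')\le1$. The same congruence takes $\hat S(t)+\zeta I+\overline W$ to $I-\overline{H'-[H']_k}$, which is therefore positive semidefinite. By (13),
$$S(t)+2\zeta I+\overline W\succeq0.$$

The left side is the Schur complement, with respect to the same positive definite block, of
$$tI-\overline A+Q(2\zeta I+\overline W)Q^T.$$
So this matrix is positive semidefinite too. As $Q\overline WQ^T$ is the dilation of $\hat UW\hat V^T$, we get
$$\overline{A-\hat UW\hat V^T}\preceq(t+2\zeta)I.$$
This proves (8), and $W$ has rank at most $k$ by construction. $\square$

## 7 Proof of Theorem 2

Let $d=\lceil Cn\log n/\mu\rceil$, so that $C(k+s)\log n\le d\le n$. Put $\eta_0=2\sqrt{s(k+s)}/d$. Increasing $\eta$ only makes the task easier, so we replace $\eta$ by $\eta'=\max\{\eta,\eta_0\}$. For suitable $c$ and $C$ we have $\eta'\le10^{-4}$.

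**The random instance.** Choose $S_\omega$ uniformly from a finite family of $d\times d$ matrices, specified below. Let $G$ have independent centered Gaussian entries of variance $s/(16d^2)$. Let $O_1,O_2$ be independent Haar orthogonal matrices. We take
$$A=O_1(S_\omega+G)O_2^T,$$
padded with zeros to size $n\times n$.

Let $s'=\lfloor s/100\rfloor$ and $b=k+s'$, and let $G_0$ be the leading $b\times b$ block of $G$. By (14) and concentration of the chi-square distribution, with probability at least $0.99$,
$$\|G\|_F\le\sqrt s/3,\qquad\|G\|^2\le s/d\le\eta'/2,\qquad\|G_0\|\le\eta'/2.$$

Both of our families will satisfy $\sigma_{k+1}(S_\omega)=2$, $\|S_\omega\|\le152$ and $\|S_\omega-[S_\omega]_k\|_F\le\sqrt s/5$. On the event above it follows that $1\le\|N\|\le3$, $\|A\|\le200$ and $\|N\|_F\le\sqrt s$.

The rotations supply incoherence. For a fixed matrix $X$ and a uniform unit vector $v\in\mathbb R^d$, concentration on the sphere gives $\|Xv\|^2\lesssim\|X\|_F^2(\log d)/d$, except with probability $d^{-4}$. Apply this once to each row of $U,V,N,N^T$, and twice to each entry of $N$. For large $C$, conditions (1) and (2) follow with probability at least $0.99$. So $A$ lies in the class of the theorem, and the estimator succeeds, with total probability at least $1/2$.

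Reveal $O_1,O_2$. By restricting and rotating its output, the estimator then produces on this event a matrix $\hat X$ of rank at most $k$ with
$$\|S_\omega+G-\hat X\|\le(1+\eta')\|N\|.$$

**Lemma 9.** *Suppose the family has at least $10^m$ members, where $m\ge1$, all within Frobenius distance $\rho$ of a fixed matrix. If $\omega$ can be identified with probability at least $1/2$, then*
$$pd^2\log(1+16\rho^2/s)\gtrsim m.$$

*Proof.* Given $O_1,O_2$ and $\Omega$, the observations are the entries of $O_1S_\omega O_2^T$ plus independent Gaussian noise. An observation with signal variance $v$ contributes at most $\frac12\log(1+16d^2v/s)$ to the mutual information with $\omega$. The $d^2$ signal variances sum to at most $\rho^2$. By concavity, the information is at most $\frac12pd^2\log(1+16\rho^2/s)$. By Fano's inequality it is at least $\frac m2\log10-\log2\ge m/3$. $\square$

We also use the volume bound: the unit ball of any $m$-dimensional normed space contains $10^m$ points at pairwise distance at least $1/10$.

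**The first term.** Take such a packing $\{T_\omega\}$ of the $k\times(d-k-1)$ matrices, in spectral norm. Let $S_\omega$ have leading block $2I_{k+1}$, have $150T_\omega$ in its first $k$ rows and last $d-k-1$ columns, and vanish elsewhere.

These matrices are at pairwise distance at least $15$, whereas success implies $\|\hat X-S_\omega\|\le7$. So $\hat X$ identifies $\omega$. Lemma 9 with $\rho^2=150^2k$ gives
$$pd\gtrsim\frac{k}{\log(1+16\cdot150^2k/s)}\gtrsim\frac{k+s}{\log n}.$$
Hence $pn^2\gtrsim\mu n(k+s)/\log^2n$.

**The second term.** Now take a packing $\{T_\omega\}$ of the $s'\times k$ matrices. Let $\Pi_\omega$ project $\mathbb R^b$ onto the graph $\{(x,T_\omega x):x\in\mathbb R^k\}$.

For a unit vector $x$, the vector $(x,T_\omega x)$ has norm at most $\sqrt2$. The map $(-T_{\omega'}\mid I)$ has norm at most $\sqrt2$, annihilates the graph of $T_{\omega'}$, and sends this vector to $(T_\omega-T_{\omega'})x$. Therefore, for $\omega\ne\omega'$,
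$$\|\Pi_\omega-\Pi_{\omega'}\|\ge\tfrac12\|T_\omega-T_{\omega'}\|\ge\tfrac1{20}.$$

Let $a=10^4\eta'\le1$ and $S_\omega=2I_b+a\Pi_\omega$, padded with zeros. We subtract the rank-$k$ matrix $a\Pi_\omega$ and bound each remaining block by its norm. With $w=\|G\|$, this gives
$$\|N\|\le\left\|\begin{pmatrix}2+\|G_0\|&w\\w&w\end{pmatrix}\right\|\le2+\|G_0\|+w^2\le2+\eta'.$$
On success, the leading $b\times b$ block $\hat X_0$ of $\hat X$ therefore satisfies
$$\|2I_b+a\Pi_\omega-\hat X_0\|\le2+5\eta'.$$

Choose an $s'$-dimensional subspace $K\subseteq\ker\hat X_0$, with projection $\Pi_K$. Every unit vector $z\in K$ satisfies $2+a\|\Pi_\omega z\|^2\le2+5\eta'$. Since $K$ and $\ker\Pi_\omega$ have the same dimension,
$$\|\Pi_K-(I-\Pi_\omega)\|=\|\Pi_\omega\Pi_K\|\le\sqrt{5\eta'/a}<\tfrac1{40}.$$
So $\hat X$ again identifies $\omega$.

Taking $2I_b$ or $(2+a)I_b$ as the center, we may use $\rho^2=a^2\min\{k,s'\}$ in Lemma 9. We obtain
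$$pd^2\gtrsim\frac{s\,ks'}{a^2\min\{k,s'\}}\gtrsim\frac{s(k+s)}{\eta'^2}.$$
If $\eta'=\eta_0$, this says $p\gtrsim1$. Otherwise it says $pn^2\gtrsim\mu^2s(k+s)/(\eta^2\log^2n)$. Combining the two terms proves Theorem 2. $\square$

## A Dividing up $\Omega$

We use a variant of the splitting procedure in [HW14]. Given rates $q_1,\dots,q_m$ with sum at most $p$, let $p'=1-\prod_i(1-q_i)\le p$. Keep each element of $\Omega$ with probability $p'/p$. For each kept element, draw a vector of independent Bernoulli$(q_i)$ variables conditioned on being nonzero, and place the element in the indicated sets.

Each pair in $[n]\times[n]$ then has a membership vector with the unconditioned product law, independently of all other pairs. So the resulting sets are independent, with laws $\mathcal D(q_i)$.

## B Useful statements

### B.1 Matrix concentration

We use the matrix Bernstein inequality [Tro12, Theorem 1.6]. Let $X_i$ be independent, centered, real or complex $d_1\times d_2$ matrices with $\|X_i\|\le b$. Suppose $\|\sum\mathbb EX_iX_i^*\|$ and $\|\sum\mathbb EX_i^*X_i\|$ are both at most $v$. Then
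$$\Pr\Big[\big\|\textstyle\sum X_i\big\|\ge u\Big]\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).$$

**Lemma 10.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\|E\|_\beta\le\theta$, and let $\Omega\sim\mathcal D(q')$ with $q'\ge\beta\log n$. Let $G$ be the dilation of $P_\Omega(E)-E$, and put $g=C_0\theta\sqrt{\beta\log n/q'}$. Fix an index $i$, and fix real or complex matrices $F,F'$ with $2n$ rows and at most $4n$ columns. Each of the following holds with probability at least $1-n^{-20}$:*

- *(a)* $\|G\|\le g$;
- *(b)* $\|e_i^TGF\|\le g\,\|F\|_{2,\infty}$;
- *(c)* $\|F'^TGF\|\le g\sqrt\beta\,[F']\,[F]$.

*Proof.* The entries $\xi_{ab}$ of $P_\Omega(E)-E$ are independent and centered. They are bounded by $b_0=\theta\beta/q'$. Their variances sum to at most $v_0=\theta^2\beta/q'$ along each row and each column. Since $q'\ge\beta\log n$,
$$\sqrt{v_0\log n}+b_0\log n\le2\theta\sqrt{\beta\log n/q'}.$$

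For (a), apply Bernstein's inequality to $\sum\xi_{ab}e_ae_b^T$ with parameters $b_0,v_0$.

For (b), normalize $\|F\|_{2,\infty}=1$. The same parameters then apply to $\sum_jG_{ij}e_j^TF$.

For (c), normalize $[F]=[F']=1$. Each of the two off-diagonal blocks of $G$ contributes a sum $\sum\xi_{ab}x_ay_b^T$, or the transpose of such a sum. Here $\|x_a\|^2,\|y_b\|^2\le\beta$, and $\sum x_ax_a^*\preceq I$ and $\sum y_by_b^*\preceq I$. Each summand has norm at most $\beta b_0$, and
$$\sum_{a,b}\mathbb E\xi_{ab}^2\,\|y_b\|^2x_ax_a^*\preceq\beta v_0I.$$
The other variance has the same bound. Bernstein's inequality and $\beta\le\sqrt\beta$ give the claim. $\square$

### B.2 Gaussian matrices and subspace iteration

Let $\Gamma$ be a $d_1\times d_2$ and $\Gamma'$ an $m\times m$ standard Gaussian matrix. For $u>0$ we have the standard bounds (see [HMT11, Section 10] and [SST06])
$$\Pr\big[\|\Gamma\|>\sqrt{d_1}+\sqrt{d_2}+u\big]\le e^{-u^2/2},\qquad\Pr\big[\|\Gamma'^{-1}\|>u\big]\le\frac{2.35\sqrt m}{u}.\tag{14}$$

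**Lemma 11.** *For fixed $B$, with probability at least $1-n^{-19}$, the basis $O$ in Step 1 of Threshold satisfies $\|(I-OO^T)B\|\le2\sigma_{2r+1}(B)$.*

*Proof.* Let $V_B$ hold the top $2r$ right singular vectors of $B$. Theorems 9.1 and 9.2 of [HMT11] give
$$\|(I-OO^T)B\|\le\Big(1+\|\Gamma\|^2\,\|(V_B^T\Gamma)^{-1}\|^2\Big)^{1/(4\ell+2)}\sigma_{2r+1}(B).$$
By (14), the expression in parentheses is at most $1+n^{42}$, except with probability $n^{-19}$. Our choice of $\ell$ then makes the prefactor at most $2$. $\square$
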